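# THE COST OF CERTIFYING EVERY BACKGROUND FROM LOCAL INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calling rule whose decision gap has interaction degree $h$ can be checked in all $2^d$ backgrounds from measurements on small contexts. The known certifier bounds every gap, although approval needs only one bit: whether any background violates the rule. We ask whether that bit is cheaper to obtain. For every fixed $h\ge2$, it is not. With contexts of size at most $s$, a small margin $\Delta$, and error probability $\delta$, the minimax number of reward observations has order $(d^2/s)^h\Delta^{-2}(d+\log(1/\delta))$. This holds for all $h\le s\le d$, allows arbitrary adaptivity, and equals the cost of estimating every gap. Even exact measurements must cover $\Omega(d^h)$ contexts. Degree one is an exception. There, local measurements approve or refute all backgrounds with $O(d^2\Delta^{-2}\log^2d)$ observations, while naming a violating background takes $\Theta(d^3\Delta^{-2})$. The main lower bound rests on a general fact: adaptive linear measurements of a Gaussian tensor cannot cheaply distinguish a weak uniformly random spike from one drawn with bounded independence.

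## 1 INTRODUCTION

A component approved for use with $d$ background elements may meet any of their $2^d$ combinations. Its evaluator wants to know whether a calling rule holds in all of them, and may be able to test only a few elements at a time.

Anonymous (2026) studies this setting when the decision gaps have degree $h$ in the background indicators. That paper shows that one target of size $k$ costs order $L_h(k)^2\Delta^{-2}\log(1/\delta)$ local observations, where $L_h(k)=\Theta(k^h)$. It also shows that $2^h-1$ larger contexts remove the dependence on $k$. For a family of $Z$ decisions, its certifier builds one interval per decision and takes a union bound. This costs a factor $\log Z$, which has order $d$ when every background is included. The certifier is proved sound, but the necessary cost of simultaneous certification is not determined.

The extra factor might well be avoidable. Adaptive sampling removes the corresponding union bound for independent bandit arms (Even-Dar et al., 2006). The maximum cut of a dense graph can be estimated from a small random part of the graph (Goldreich et al., 1998). An optimal policy value can sometimes be estimated before any good policy can be found (Kong et al., 2020). We therefore ask: **is approving every background cheaper than estimating every background?**

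The answer changes between degrees one and two, as Table 1 shows.

Table 1: Order of the number of observations at constant confidence, with the factor $\Delta^{-2}$ omitted. Contexts have size at most $s$. The first two entries of the first row are due to Anonymous (2026).

| Task | $h=s=1$ | $h=s\ge2$ | $2\le h\le s\le d$ |
|---|---|---|---|
| Certify one target of size $d$ | $d^2$ | $d^{2h}$ | $(d/s)^{2h}$ |
| Certify all backgrounds | between $d^2$ and $d^2\log^2d$ | $d^{2h+1}$ | $d^{2h+1}/s^h$ |
| Estimate all backgrounds | $d^3$ | $d^{2h+1}$ | $d^{2h+1}/s^h$ |

The paper makes three contributions.

- For every $h\ge2$, we determine the cost of certifying all backgrounds jointly in $d$, $s$, $\Delta$, and $\delta$, up to constants depending only on $h$. A nonadaptive design attains it.
- We show that no small set of calibration contexts can serve all backgrounds, even when it is chosen adaptively and measured exactly. For local contexts, the factor $\log Z$ is necessary in the worst case at every family size.
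- At degree one, we separate approval from finding a negative witness by a factor of nearly $d$. A subfamily of backgrounds can then be polynomially harder to certify than the whole family.

## 2 Related Work

The closest result is due to van Doornmalen et al. (2026). They show that learning a bounded degree $h$ polynomial to uniform error $\Delta$ from unrestricted noisy evaluations takes order $d^h\Delta^{-2}(d+\log(1/\delta))$ queries. Their lower bound uses a Gaussian tensor prior and shows that its posterior stays wide. We also use a Gaussian tensor and track its posterior covariance. A wide posterior, however, can still determine the minimum of the function. For $h\ge2$, the case $s=d$ of our theorem strengthens their lower bound from the whole function to one bit. The other cases give the price of small contexts.

For linear rewards, Maiti et al. (2026) prove adaptive lower bounds for finding a good action. The preprint *Optimal-Value Estimation in Linear Bandits* (2026) studies the optimal value itself, including on the cube, where the problem is related to $\ell_1$ norm estimation (Cai & Low, 2011). Krieg (2026) shows that $q$ adaptive linear measurements in dimension $2q$ leave uncertainty at least of order $1/q$ about a norm. Our problem calls for a lower bound at a constant margin, with interactions, and with measured contexts that may differ from the deployed ones.

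Adaptive measurements under an energy budget were analyzed by Arias-Castro et al. (2013). Simchowitz et al. (2018) control moments of likelihood ratios to prove query lower bounds for spiked matrices, and the spiked tensor model is from Montanari & Richard (2014). We combine this model with polynomial bounds that transfer expectations under bounded independence (Bazzi, 2009). We also use sparse random parity systems (Schoenebeck, 2008) and quadratic penalties with auxiliary variables (Boros & Hammer, 2002). The new step is to compare two spiked worlds and let a known penalty determine which spike affects the decision.

The upper bounds use established tools. One is a transductive design in the sense of Fiez et al. (2019). The other applies multilevel Monte Carlo to a nested expectation (Giles, 2008; Giles & Goda, 2019). They show that the lower bound is sharp and that its degree condition is needed.

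## 3 Simultaneous Certification

Let $B=\{1,\dots,d\}$. Let $\mathcal F_h$ consist of the functions $f:2^B\to[1/4,3/4]$ of the form

$$f(U)=\sum_{|R|\le h}\theta_R\mathbf 1\{R\subseteq U\}. \tag{1}$$

Fix $s$ with $h\le s\le d$. A query names a context $T$ with $|T|\le s$ and returns an independent Bernoulli reward with mean $f(T)$. The case $s=h$ is the *local* model. Procedures may randomize, adapt, and choose when to stop.

For a deployment family $\mathcal D\subseteq2^B$, call $f$

$$\textit{safe if }\ \min_{U\in\mathcal D}f(U)\ge\tfrac12+\Delta,\qquad \textit{unsafe if }\ \min_{U\in\mathcal D}f(U)\le\tfrac12-\Delta. \tag{2}$$

A procedure is *$\delta$ reliable* if it approves each safe $f\in\mathcal F_h$, and refutes each unsafe one, with probability at least $1-\delta$. Its cost is the supremum of its expected number of observations over these instances. Write $N_{h,s}(\mathcal D)$ for the infimum of this cost. A *negative witness* is a background $U\in\mathcal D$ with $f(U)<1/2$.

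Throughout, $0<\delta\le1/4$ and $0<\Delta\le\Delta_h$, where $\Delta_h$ is a sufficiently small constant. This constant, the constants $c$ and $C$, and all implied constants depend only on $h$.

This scalar problem is contained in the two role problem of Anonymous (2026). Take role values $v_U(\varnothing)=v_U(Q)=0$, $v_U(P)=1/3$, $v_U(PQ)=f(U)$, and calling cost $1/6$. The three decision gaps are then $(1/6,\,1/6,\,f(U)-1/2)$.

The baseline is to estimate every deployed value.

**Proposition 1 (Uniform estimation from small contexts).** *For every $h\ge1$ and every $\mathcal D$, a nonadaptive design with*

$$O\!\left(\Big(\frac{d^2}{s}\Big)^h\frac1{\Delta^2}\log\frac{2|\mathcal D|}{\delta}\right) \tag{3}$$

*observations estimates $f$ on all of $\mathcal D$ with error less than $\Delta/2$, with probability at least $1-\delta$.*

The minimum of the estimate decides (2), and on an unsafe instance its minimizer is a negative witness. We next ask whether a procedure that only decides (2) can do better.

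## 4 The Statistical Cost of Approving Every Background

A lower bound must hide a violation from an adaptive search. A strong signal planted in random coefficients is a poor candidate: for matrices, power iteration finds it with far fewer measurements than there are coefficients. We instead plant a weak signal in both the safe and the unsafe world, and change only the distribution of its location.

### 4.1 What adaptive measurements cannot distinguish

For $y=(y^1,\dots,y^h)\in(\mathbb R^n)^h$, let $\phi(y)=y^1\otimes\dots\otimes y^h$. Let $G$ be a tensor with independent standard Gaussian entries. For $\sigma\in(\{\pm1\}^n)^h$ independent of $G$, define

$$W=G+\beta n^{(1-h)/2}\phi(\sigma),\qquad \beta=2^{-h-2}. \tag{4}$$

A *measurement scheme* runs for a fixed number of rounds. In round $t$ it chooses any tensor $a_t$, using earlier answers and a random seed. It observes $\langle a_t,W\rangle+\eta\xi_t$, where $\eta\ge0$ and the $\xi_t$ are independent standard Gaussians. The scheme has *budget $E$* if, on every run,

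$$\sum_t\min\{1,\|a_t\|_2^2/\eta^2\}\le E. \tag{5}$$

When $\eta=0$, each term counts as one. A distribution on $\{\pm1\}^n$ is *$k$ wise independent* if any $k$ of its coordinates are jointly uniform.

**Theorem 1 (Bounded independence hides a spike).** *Let $h\ge1$, let $J$ be a positive odd integer, and let $\pi$ be $2J$ wise independent. Draw $\sigma^1,\dots,\sigma^h$ independently, either all uniformly or all from $\pi$. For every scheme with budget $E$, the two transcript laws satisfy*

$$\mathrm{TV}(\mathbb P_{\rm unif},\mathbb P_\pi)\le2^{-J}\exp\!\left(\frac{E}{4n^{h-1}}\right). \tag{6}$$

However the measurements are chosen, the log likelihood of a fixed transcript is quadratic in each $\sigma^a$. Its first $J$ moments therefore agree under the two priors. The budget controls the remaining terms of the exponential series. When $J$ is proportional to $n$, distinguishing the worlds requires a budget proportional to $n^h$, the full dimension of $W$. Appendix A gives this and all other proofs.

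### 4.2 Quadratic terms turn the hidden difference into a decision

Define the normalized form

$$H(y)=\frac{\langle W,\phi(y)\rangle}{\beta n^{(h+1)/2}}=\Gamma(y)+\prod_{a=1}^h\frac{\langle\sigma^a,y^a\rangle}{n},\qquad \Gamma(y)=\frac{\langle G,\phi(y)\rangle}{\beta n^{(h+1)/2}}. \tag{7}$$

**Proposition 2 (A safe world and an unsafe world).** *Let $h\ge2$, let $d$ be large, and put $n=\lfloor d/(4h)\rfloor$. There exist a $\lfloor cn\rfloor$ wise independent distribution $\pi$, a quadratic function $\Lambda:2^B\to\mathbb R$, and degree one maps $y^a:2^B\to\{0,\pm1\}^n$ with $\|y^a(T)\|_2^2\le|T|$, such that*

$$f(U)=\tfrac12+\Delta\big(2+\Lambda(U)-4H(y(U))\big) \tag{8}$$

*has the following properties with probability $1-o(1)$. Under either prior, $|f-1/2|\le C\Delta$ everywhere. Under the uniform prior, $f$ is safe on $2^B$. Under $\pi$, it is unsafe.*

The distribution $\pi$ is uniform on a code of small rate. The penalty $\Lambda$ confines low values of $f$ to backgrounds near that code. There are too few such backgrounds for the Gaussian term to cause a violation. A uniform spike lies far from the code and is harmless, while a spike on the code violates the rule.

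### 4.3 Approval costs as much as estimation

**Theorem 2 (Matching cost for all backgrounds).** *For every $h\ge2$ and all $h\le s\le d$,*

$$N_{h,s}(2^B)=\Theta\!\left(\Big(\frac{d^2}{s}\Big)^h\,\frac{d+\log(1/\delta)}{\Delta^2}\right). \tag{9}$$

One reward from (8) uses budget $O(\Delta^2s^h/d^{h+1})$ on average, and Theorem 1 requires total budget $\Omega(d^h)$. This gives the term involving $d$. A separate change of measure gives the confidence term.

In the local model, (9) has order $L_h(d)^2\Delta^{-2}\log(2^d/\delta)$. The evaluator pays the full amplification and the full union bound together.

Larger contexts also help less than they do for one target. Grouping the elements into blocks of size at most $\lfloor s/h\rfloor$ and applying the single target bound of Anonymous (2026) to the blocks gives cost $O((d/s)^{2h}\Delta^{-2}\log(1/\delta))$. Inequality (20) matches this for the target $B$. Contexts of size $s$ thus save a factor $s^{2h}$ for one target, but only $s^h$ for all targets.

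## 5 FEWER CONTEXTS AND FEWER TARGETS

The complement formula of Anonymous (2026) recovers one target from at most $2^{h+1}-1$ contexts. Theorem 1 covers noiseless measurements, so it rules out any analogue for the whole family.

**Corollary 1 (No sparse calibration).** *Let $h\ge2$. Suppose that any background may be queried and that its exact value is returned. Every $1/4$ reliable procedure for $2^B$ makes $\Omega(d^h)$ queries in expectation on some instance.*

The complete local design has $O(d^h)$ contexts and determines $f$. Its number of contexts is therefore optimal up to a constant, even for a one bit decision with a constant margin.

The evaluator could instead restrict deployment. The next result gives the worst case cost at each family size.

**Theorem 3 (The union bound is sharp).** *For every $h\ge1$ and $2\le Z\le2^d$,*

$$\max_{1\le|\mathcal D|\le Z}N_{h,h}(\mathcal D)=\Theta\!\left(\frac{d^{2h}}{\Delta^2}\log\frac Z\delta\right). \tag{10}$$

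Here the deployment family itself selects the codewords. No quadratic penalty is needed, so degree one is included.

## 6 DEGREE ONE SEPARATES APPROVAL FROM WITNESSES

For the full family, the condition $h\ge2$ in Theorem 2 cannot be removed.

**Theorem 4 (Approval without a witness).** *Let $h=s=1$ and $d\ge2$. Then*

$$c\,\frac{d^2}{\Delta^2}\log\frac1\delta\ \le\ N_{1,1}(2^B)\ \le\ C\,\frac{d^2\log^2d}{\Delta^2}\log\frac1\delta. \tag{11}$$

*The upper bound is attained without adaptivity. In contrast, returning a negative witness with probability at least $3/4$ on every unsafe instance has minimax cost $\Theta(d^3/\Delta^2)$.*

The minimum of an additive function is a sum of separate contributions from its elements. This sum can be estimated by measuring all elements coarsely and successively fewer random elements more precisely. On hard instances, a witness must make the correct choice for most individual elements.

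Theorem 3 supplies a subfamily that costs order $d^3/\Delta^2$ at constant confidence. At degree one, deleting backgrounds from the deployment family can therefore raise the cost by a factor of order at least $d/\log^2d$.

## 7 Discussion and Conclusion

Once pairwise interactions are allowed, deciding whether a rule holds everywhere costs as much in the worst case as estimating its gap everywhere. This is true at every context size. Adaptive allocation can help on particular instances, as the experiments of Anonymous (2026) show, but it cannot improve the minimax order. For additive gaps, an evaluator can save a factor of nearly $d$ on safe instances by testing first and seeking a witness only after refutation.

The results concern fixed degree and small margins. Their constants are not optimized and give no numerical guidance for small $d$. They count observations and ignore the computation needed to minimize an estimate. At degree one, a factor $\log^2d$ remains between the bounds in (11).

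## REPRODUCIBILITY STATEMENT

No experiments are used. Section 3 states the assumptions, and Appendix A contains the proofs.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

Split $B$ as evenly as possible into $g=\lfloor s/h\rfloor$ blocks. Each has between $h$ and $b=\lceil d/g\rceil$ elements. Independently in each block, draw a size uniformly from $\{0,\dots,h\}$ and then a uniform subset of that size. Their union $T$ has size at most $s$. All inner products below refer to this distribution.

Let $p$ have degree at most $t\le h$ on one block. By Möbius inversion, for every subset $U$ of the block,

$$|p(U)|\le\sum_{|R|\le t}\sum_{S\subseteq R}|p(S)|\le\sum_{r=0}^t(b+1)^{t-r}\sum_{|S|=r}|p(S)|\le(h+1)(b+1)^t\|p\|_2. \tag{12}$$

The last step holds because each set of size $r$ has probability at least $1/((h+1)b^r)$. In particular, the inner product is nondegenerate on these functions.

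In block $j$, let $V_{j,t}$ be the space of functions of degree at most $t$ that are orthogonal to all functions of lower degree. By (12), evaluation at any point has squared norm at most $((h+1)(b+1))^{2t}$ on $V_{j,t}$ when $t\ge1$. For $t=0$ its squared norm is one.

The functions of degree at most $h$ on $2^B$ form the orthogonal sum of the spaces $\bigotimes_jV_{j,t_j}$ with $\sum_jt_j\le h$. Choose an orthonormal basis $(e_i)$ of this sum and put $K(U,T)=\sum_ie_i(U)e_i(T)$. Squared evaluation norms multiply over tensor factors and add over orthogonal summands. Hence, for every $U$,

$$K(U,U)\le V:=\binom{g+h}{h}\big((h+1)(b+1)\big)^{2h}=O\big((d^2/s)^h\big).$$

If $Y$ is the reward at $T$, then $YK(U,T)$ has mean $f(U)$ and second moment at most $V$. Its absolute value is at most $V$ by Cauchy–Schwarz. By Bernstein's inequality, an average of $N$ independent copies has error at least $\Delta/2$ with probability at most $2\exp(-N\Delta^2/(12V))$. A union bound over $\mathcal D$ proves the claim. ∎

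### A.2 A moment bound for product vectors

The next lemma removes one tensor factor at a time, following the method of Vershynin (2020).

**Lemma 1.** *Let $0\preceq\Pi\preceq I$ act on $(\mathbb R^n)^{\otimes h}$, and let $0\le\alpha\le2^{-h-1}$. For uniform $\sigma$,*

$$\mathbb E\exp\big(\alpha n^{1-h}\phi(\sigma)^\top\Pi\phi(\sigma)\big)\le\exp\big(2^h\alpha n^{1-h}\operatorname{tr}\Pi\big).$$

*Proof.* Let $x$ be a uniform sign vector, let $g$ be an independent standard Gaussian vector, and let $0\preceq S\preceq I/4$. Then

$$\mathbb Ee^{x^\top Sx}=\mathbb Ee^{\sqrt2\langle S^{1/2}g,x\rangle}\le\mathbb Ee^{g^\top Sg}=\det(I-2S)^{-1/2}\le e^{2\operatorname{tr}S}. \tag{13}$$

This proves the case $h=1$.

For $h\ge2$, write $\phi(\sigma)=\phi'\otimes\sigma^h$. Let $\Pi'$ be the average of the $n$ diagonal blocks of $\Pi$ indexed by the last factor. Then $0\preceq\Pi'\preceq I$ and $\operatorname{tr}\Pi'=\operatorname{tr}\Pi/n$.

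Given $\phi'$, the exponent is a quadratic form in $\sigma^h$. Its matrix $S$ satisfies $0\preceq S\preceq\alpha I$, because $\|\phi'\|_2^2=n^{h-1}$. Its trace is $\alpha n^{2-h}\phi'^\top\Pi'\phi'$. Apply (13), and then the induction hypothesis with parameters $h-1$, $2\alpha$, and $\Pi'$. ∎

### A.3 Proof of Theorem 1

**The likelihood.** For a fixed tensor $\mu$, let $\mathbb P_\mu$ be the law of the transcript, including the seed, when $W\sim N(\mu,I)$. We claim that after $t$ rounds the conditional law of $W$ is $N(m_t+\Sigma_t\mu,\Sigma_t)$, where $m_t$ and $\Sigma_t$ depend only on the transcript.

Start with $m_0=0$ and $\Sigma_0=I$. Put $w_t=\Sigma_{t-1}a_t$ and $\nu_t=\langle a_t,w_t\rangle+\eta^2$. Given the past, the answer $Y_t$ is Gaussian with mean $\langle a_t,m_{t-1}\rangle+\langle w_t,\mu\rangle$ and variance $\nu_t$. Gaussian conditioning proves the claim with

$$m_t=m_{t-1}+\frac{Y_t-\langle a_t,m_{t-1}\rangle}{\nu_t}\,w_t,\qquad \Sigma_t=\Sigma_{t-1}-\frac{w_tw_t^\top}{\nu_t}.$$

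If $\nu_t=0$, then $w_t=0$. The answer is then the same function of the past for every $\mu$, and we skip the update.

The conditional density ratio of $Y_t$ under $\mathbb P_\mu$ and $\mathbb P_0$ is $\exp(\langle m_t-m_{t-1},\mu\rangle-\frac12\mu^\top(\Sigma_{t-1}-\Sigma_t)\mu)$. Let $m$ and $\Sigma$ be the final values and put $\Pi=I-\Sigma$. Multiplying over rounds gives

$$\frac{d\mathbb P_\mu}{d\mathbb P_0}=\exp\big(\langle m,\mu\rangle-\tfrac12\mu^\top\Pi\mu\big). \tag{14}$$

We have $0\preceq\Pi\preceq I$. Moreover, $\|w_t\|_2^2\le\langle a_t,w_t\rangle\le\min\{\nu_t,\|a_t\|_2^2\}$ and $\nu_t\ge\eta^2$. Thus $\operatorname{tr}\Pi=\sum_t\|w_t\|_2^2/\nu_t\le E$.

**An exponential moment.** Define

$$\mu_\sigma=\beta n^{(1-h)/2}\phi(\sigma),\quad M_\sigma=\langle m,\mu_\sigma\rangle,\quad v_\sigma=\mu_\sigma^\top\Pi\mu_\sigma,\quad \ell_\sigma=M_\sigma-v_\sigma/2.$$

Draw the transcript from $\mathbb P_0$, and draw $\sigma$ uniformly and independently of it. Applying (14) to $\pm4\mu_\sigma$ shows that $\mathbb Ee^{\pm4M_\sigma-8v_\sigma}=1$. Since $10\beta^2\le2^{-h-1}$, Lemma 1 applies for each fixed transcript and gives $\mathbb Ee^{10v_\sigma}\le\exp(E/(2n^{h-1}))$. By Cauchy–Schwarz,

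$$\mathbb Ee^{2|\ell_\sigma|}\le\sum_\pm\mathbb E\big[e^{\pm2M_\sigma-4v_\sigma}e^{5v_\sigma}\big]\le2\exp\!\left(\frac{E}{4n^{h-1}}\right). \tag{15}$$

**Changing the prior.** Let $p(z)=\sum_{j=0}^Jz^j/j!$. For every real $z$,

$$0\le e^z-p(z)\le2^{-J-1}e^{2|z|}.$$

The first inequality follows from Taylor's theorem because $J$ is odd. The second follows by comparing the series term by term.

For a fixed transcript, $p(\ell_\sigma)$ has degree at most $2J$ in each $\sigma^a$. Its mean is therefore the same under both priors. The two mixture densities with respect to $\mathbb P_0$ consequently satisfy

$$\mathbb E_{\rm unif}e^{\ell_\sigma}-\mathbb E_\pi e^{\ell_\sigma}\le\mathbb E_{\rm unif}\big[e^{\ell_\sigma}-p(\ell_\sigma)\big]\le2^{-J-1}\mathbb E_{\rm unif}e^{2|\ell_\sigma|}.$$

Total variation is the $\mathbb P_0$ expectation of the positive part of the left side. Equation (15) now gives (6). ∎

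### A.4 A code with short parity descriptions

Given triples $(i_1,i_2,i_3)\in\{1,\dots,r\}^3$, one for each $i\le n$, encode $u\in\{0,1\}^r$ by

$$\operatorname{Enc}(u)_i=(-1)^{u_{i_1}+u_{i_2}+u_{i_3}}.$$

Let $\mathcal C$ be the image, and let $\pi$ be the law of the encoding of a uniform $u$. For $y\in\{0,\pm1\}^{hn}$, let $D(y)$ be its Hamming distance from $\mathcal C^h$.

**Lemma 2.** *Let $h\ge1$. There are constants $\varepsilon,A>0$ such that, for all large $n$, some $r\le n$ and some choice of triples make $\pi$ $\lfloor\varepsilon n\rfloor$ wise independent and give each of the following events probability $1-o(1)$.*

1. *Under either prior, $|H|\le2+Ah$ on $[-1,1]^{hn}$.*
2. *Under the uniform prior, $H(y)\le1/4+AD(y)/n$ for all $y\in\{0,\pm1\}^{hn}$.*
3. *Under $\pi$, $H(\sigma)\ge3/4$.*

*Proof.* Put $\gamma=\beta^2/128$, $\rho=\gamma/(4h)$, and $r=\lfloor\rho n\rfloor$. For large $n$ we have $r\ge\rho n/2$.

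Choose the $3n$ indices independently and uniformly. A given set of $j$ parity forms sums to zero over $\mathbb F_2$ only if its $3j$ indices split into equal pairs. This has probability at most $(3j/r)^{3j/2}$. The probability of any dependence among at most $\varepsilon n$ forms is therefore at most

$$\sum_{1\le j\le\varepsilon n}\Big(\frac{en}{j}\Big)^j\Big(\frac{3j}{r}\Big)^{3j/2}\le\sum_{j\ge1}\big(e(6/\rho)^{3/2}\sqrt\varepsilon\big)^j<1$$

for small $\varepsilon$. Fix triples with no such dependence. Linearly independent parities of uniform bits are jointly uniform, which proves the independence claim.

Choose $A_0$ with $2he^{-\beta^2A_0/8}\le\gamma/4$, and put $A=A_0+2$. Consider the event

$$|\Gamma(y)|\le\tfrac18+A_0D(y)/n\quad\text{for all }y\in\{0,\pm1\}^{hn}. \tag{16}$$

Each $\Gamma(y)$ is a centered Gaussian with variance at most $1/(\beta^2n)$. Thus (16) fails with probability at most

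$$2e^{-\gamma n}\sum_ye^{-\beta^2A_0D(y)/8}\le2e^{-\gamma n}\,2^{hr}\big(1+2e^{-\beta^2A_0/8}\big)^{hn}\le2e^{-\gamma n/2}.$$

On (16), item 3 follows from $D(\sigma)=0$. Item 1 holds at the vertices because $D\le hn$, and extends to the cube because $H$ is affine in each coordinate.

For uniform $\sigma^1$, Hoeffding's inequality gives $|\langle\sigma^1,x\rangle|\le n/8$ for every $x\in\mathcal C$, except with probability $2^{r+1}e^{-n/128}=o(1)$. On this event,

$$\left|\prod_a\frac{\langle\sigma^a,y^a\rangle}{n}\right|\le\frac{|\langle\sigma^1,y^1\rangle|}{n}\le\frac18+\frac{2D(y)}n.$$

Adding (16) proves item 2. ∎

### A.5 Proof of Proposition 2

Use the code from Lemma 2. For each $a\le h$, reserve distinct background indicators $x^{a,+},x^{a,-},w^a\in\{0,1\}^n$ and $u^a\in\{0,1\}^r$. This uses at most $4hn\le d$ elements. Set $y^a=x^{a,+}-x^{a,-}$, so that $\|y^a(T)\|_2^2\le|T|$. Define

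$$\Lambda=\frac{4A}{n}\sum_{a,i}\Big[(x_i^{a,+}+x_i^{a,-}-1)^2+(u^a_{i_1}+u^a_{i_2}+u^a_{i_3}-x_i^{a,-}-2w_i^a)^2\Big]. \tag{17}$$

Each bracket is an integer between $0$ and $10$. If it vanishes, then $y_i^a=\operatorname{Enc}(u^a)_i$. Hence

$$4AD(y(U))/n\le\Lambda(U)\le40Ah.$$

Item 1 of Lemma 2 now gives $|f-1/2|\le C\Delta$. Under the uniform prior, item 2 gives $4H\le1+\Lambda$, so $f\ge1/2+\Delta$ everywhere.

Under $\pi$, choose $u^a$ encoding $\sigma^a$. Let $x_i^{a,-}$ and $w_i^a$ be the low and high binary digits of $u^a_{i_1}+u^a_{i_2}+u^a_{i_3}$, and let $x_i^{a,+}=1-x_i^{a,-}$. The resulting background has $y=\sigma$ and $\Lambda=0$. By item 3, its value is at most $1/2-\Delta$. ∎

### A.6 Bernoulli rewards from Gaussian observations

The following exact simulation is in the spirit of a Bernoulli factory (Keane & O'Brien, 1994).

**Lemma 3.** *There are absolute constants $\eta\in(0,1/4]$ and $\kappa<\infty$ with the following property. Given independent samples from $N(p,\eta^2)$, with $p$ unknown and $|p-1/2|\le\eta$, one can produce a Bernoulli variable of mean $p$ using $\kappa$ samples in expectation.*

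*Proof.* Fix a smooth odd function $\psi$ of period $2\pi$ with $\psi(z)=z$ on $[-1,1]$. Write $\psi(z)=\sum_{k\ge1}b_k\sin kz$. The coefficients decay faster than any power. Put $S=\sum_k|b_k|\ge1$ and $\eta=e^{-1/2}/(4S)$.

Rescale the samples to have law $N(z,1)$, where $z=(p-1/2)/\eta$. Draw $k$ with probability $|b_k|/S$, and let $\bar Y$ be the average of $k^2$ samples. Output one with probability $\frac12+\frac14\operatorname{sign}(b_k)\sin(k\bar Y)$.

Given $k$, we have $\mathbb E\sin(k\bar Y)=e^{-1/2}\sin kz$. The output therefore has mean $1/2+\eta\psi(z)=p$. The expected number of samples is $\kappa=\sum_kk^2|b_k|/S$. ∎

### A.7 Proof of Theorem 2

Proposition 1 gives the upper bound. For the lower bound, take a $\delta$ reliable procedure of finite cost $N$.

**The dimension term.** Let $d$ be large and use (8). Choose $\Delta_h$ so that the bound $C\Delta$ in Proposition 2 is at most the constant $\eta$ of Lemma 3. With probability $1-o(1)$, the function lies in $\mathcal F_h$ and is safe or unsafe according to the prior.

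Run the procedure on rewards produced by Lemma 3 from observations $f(T)+\eta\xi$. Abort and refute if it requires more than $q=\lfloor10\kappa N\rfloor$ Gaussian observations. On the instances just described, the simulation is exact. Its expected number of observations is at most $\kappa N$, because each value of $k$ is drawn independently of the past. The abort probability is thus at most $1/10$.

The approval probabilities under the two priors differ by at least $3/4-1/10-1/4-o(1)$, which exceeds $1/3$ for large $d$.

Since $\Lambda$ is known, each Gaussian observation is equivalent to a measurement of $W$ with

$$a=-4\Delta\beta^{-1}n^{-(h+1)/2}\phi(y(T)).$$

Suppose $\|\phi(y(T))\|_2^2\le R$ for all allowed contexts. After padding with zero measurements, the scheme has budget $E=Cq\Delta^2R/n^{h+1}$. Apply Theorem 1 with the largest odd $J\le\varepsilon n/2$. Total variation at least $1/3$ forces $E\ge4n^{h-1}(J\log2-\log3)\ge cn^h$. Therefore

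$$N\ge c\,\frac{n^{2h+1}}{R\Delta^2}. \tag{18}$$

Taking $R=s^h$ gives $N\ge c\,d^{2h+1}/(s^h\Delta^2)$.

**The confidence term.** Let $N_T$ count the queries at $T$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. For $f,f'\in\mathcal F_h$, the chain rule for stopped experiments (see Kaufmann et al., 2016) gives

$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})=\sum_T\mathbb E_f[N_T]\,\mathrm{kl}(f(T),f'(T))\le6\sum_T\mathbb E_f[N_T]\,(f(T)-f'(T))^2. \tag{19}$$

If $f$ is safe and $f'$ is unsafe, data processing bounds the left side below by $\mathrm{kl}(1-\delta,\delta)\ge\frac14\log(1/\delta)$.

Take $f\equiv1/2+\Delta$ and $f'_\sigma=f-2\Delta\prod_a(\langle\sigma^a,y^a\rangle/n)$. Every $f'_\sigma$ is unsafe. For uniform $\sigma$, the mean of $(f(T)-f'_\sigma(T))^2$ is at most $4\Delta^2s^h/n^{2h}$. The expected counts in (19) do not depend on $\sigma$, so averaging gives

$$N\ge\frac{n^{2h}}{96\,s^h\Delta^2}\log\frac1\delta.$$

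The two lower bounds together prove (9) for large $d$.

**One target and small dimensions.** Compare the same constant $f$ with $f'(U)=f(U)-2\Delta(|U|/d)^h$. For every $h\ge1$ and every family containing $B$, (19) gives

$$N_{h,s}(\mathcal D)\ge\frac{(d/s)^{2h}}{96\,\Delta^2}\log\frac1\delta. \tag{20}$$

This also proves (9) when $d$ is bounded in terms of $h$. ∎

### A.8 Proof of Corollary 1

Run a procedure of cost $N$ on exact values of (8), and abort if it requires more than $\lfloor10N\rfloor$ queries. As in Appendix A.7, it distinguishes the priors with advantage at least $1/3$. It is a noiseless measurement scheme with budget $10N$. Theorem 1 gives $N\ge cn^h$. ∎

### A.9 Proof of Theorem 3

Proposition 1 gives the upper bound. For the lower bound, put $n=\lfloor(\log_2Z)/(2h)\rfloor$. If $n$ is bounded in terms of $h$, use $\mathcal D=\{B\}$ and (20).

Otherwise, let $m=\lfloor d/(2hn)\rfloor\ge1$. Choose disjoint groups $B_i^{a,+},B_i^{a,-}\subseteq B$ of size $m$ for $a\le h$ and $i\le n$. Redefine

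$$y_i^a(U)=\frac{|U\cap B_i^{a,+}|-|U\cap B_i^{a,-}|}{m}.$$

For each $x\in\mathcal C^h$, choose a union of groups $U_x$ with $y(U_x)=x$. Let $\mathcal D$ consist of these sets and $B$. Then $|\mathcal D|\le2^{hn}+1\le Z$.

Define $f$ by (8) with $\Lambda=0$. It has degree at most $h$, and $f(B)=1/2+2\Delta$ because $y(B)=0$. By Lemma 2, with probability $1-o(1)$ it satisfies $|f-1/2|\le C\Delta$, is safe on $\mathcal D$ under the uniform prior, and is unsafe under $\pi$.

A local context has $\|y^a(T)\|_2\le h/m$. The argument for (18) therefore applies with $R=(h/m)^{2h}$. Since $mn\ge d/(4h)$, it gives

$$N_{h,h}(\mathcal D)\ge c\,d^{2h}\Delta^{-2}\log Z.$$

Inequality (20) supplies the confidence term for the same family. ∎

### A.10 Proof of Theorem 4

**Approval.** The lower bound in (11) is (20). For the upper bound, write $f(U)=\theta_0+\sum_{i\in U}\theta_i$, so that

$$\min_Uf(U)=\theta_0+\sum_{i=1}^d\min\{\theta_i,0\}.$$

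Put $m=\lceil20d/\Delta^2\rceil$, $L=\lceil\log_2d\rceil$, $m_j=2^jm$, and $n_j=\lceil Ld2^{-j}\rceil$.

To draw a variable $X_{i,j}$, take $m_j$ fresh rewards at each of $\{i\}$ and $\varnothing$. Subtract the second empirical mean from the first, and take the minimum with zero. Since this last operation is 1-Lipschitz,

$$\mathbb E\big(X_{i,j}-\min\{\theta_i,0\}\big)^2\le\frac1{2m_j}. \tag{21}$$

For $1\le j\le L$, let $S_j$ be the average of $n_j$ independent copies of $X_{I,j}-X_{I,j-1}$, each with a fresh uniform $I\in B$. By (21), each copy has second moment at most $3/m_j$. Estimate $\theta_0$ from $m$ further rewards and set

$$\widehat v=\widehat\theta_0+\sum_{i=1}^dX_{i,0}+d\sum_{j=1}^LS_j.$$

The expectation telescopes to $\theta_0+\sum_i\mathbb EX_{i,L}$. The squared bias is therefore at most $d^2/(2m_L)\le d/(2m)$. By independence, the variance is at most

$$\frac1{4m}+\frac d{2m}+\sum_{j=1}^L\frac{3d^2}{n_jm_j}\le\frac{4d}m.$$

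Thus $|\widehat v-\min f|<\Delta$ with probability at least $3/4$. The number of observations is

$$m+2dm+3\sum_{j=1}^Ln_jm_j=O(d^2L^2/\Delta^2).$$

Compare $\widehat v$ with $1/2$ and take a majority over $O(\log(1/\delta))$ repetitions.

**Witnesses.** Proposition 1 gives the upper bound. The lower bound follows Assouad's method (Tsybakov, 2009).

Pair up $2n$ elements, where $n=\lfloor d/2\rfloor$, and let $y_i$ be the difference of the two indicators in pair $i$. For $\sigma\in\{\pm1\}^n$, the function

$$f_\sigma(U)=\tfrac12+3\Delta-4\Delta\langle\sigma,y(U)\rangle/n$$

is unsafe. Every negative witness has $\langle\sigma,y\rangle>3n/4$. Let $\widehat y$ correspond to the returned background, with $\widehat y=0$ if none is returned. Success probability at least $3/4$ implies $\mathbb E\langle\sigma,\widehat y\rangle\ge5n/16$.

Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ reversed. Each local context is affected by at most one such reversal, which changes its mean by $8\Delta/n$. For a procedure of cost $N$, (19) gives

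$$\sum_i\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})\le384N\Delta^2/n^2.$$

Average over uniform $\sigma$, pairing $\sigma$ with $\sigma^{(i)}$ in coordinate $i$. Pinsker's inequality and Cauchy–Schwarz yield

$$\frac{5n}{16}\le\sum_i\mathbb E[\sigma_i\widehat y_i]\le\mathbb E_\sigma\sum_i\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})\le\sqrt{\frac{192N\Delta^2}{n}}.$$

Hence $N\ge c\,d^3/\Delta^2$. ∎
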